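\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\XX}{\mathcal X}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{An elementary proof of the error bounds for hybrid least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hybrid least-squares method of Adcock, Hientzsch, Narayan, and Xu approximates a function from very noisy data by combining Christoffel sampling with an optimized allocation of repeated evaluations. We give a short, self-contained proof of their main theorem, for both of their decoders and with explicit constants. The original proof imports the stability of the sampled system from the matrix Chernoff bound, which rests on Lieb's concavity theorem. We derive it instead from the inequality $\E[Z^a]\,\E[Z^b]\le\E[Z^{a+b}]$ for a nonnegative scalar random variable $Z$. The two error bounds then follow from one bias--variance decomposition, because both decoders are left inverses of the design matrix.
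\end{abstract}

\section{Introduction}\label{sec:intro}
In stochastic simulation, a function is often accessible only through unbiased evaluations of large variance. The evaluation budget must then serve two purposes: resolving the function and averaging out the noise. Adcock, Hientzsch, Narayan, and Xu \cite{AHNX} treat these separately. To approximate from an $n$-dimensional space, they draw about $n\log n$ points and then distribute repeated evaluations among them according to a design criterion. Their main result, \cite[Theorem~5.1]{AHNX}, states that the resulting system is well conditioned with high probability and bounds the mean squared error on that event. The purpose of this paper is to prove that theorem from first principles.

\subsection{Problem setup}
Let $\mu$ be a probability measure on $\Omega\subset\R^d$, and let $v_1,\dots,v_n$ be an orthonormal basis of a subspace $V_n\subset L^2_\mu(\Omega)$. For a target $f\in L^2_\mu(\Omega)$, write
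\[
f^*=\sum_{j\in[n]}\alpha_j^*v_j,\qquad \alpha_j^*=\langle f,v_j\rangle_{L^2_\mu},\qquad \OPT=\|f-f^*\|_{L^2_\mu}^2 .
\]
An evaluation at $x$ returns a random variable with mean $f(x)$ and known variance $\sigma^2(x)>0$. Put $\bm v=(v_1,\dots,v_n)^\top$ and
\[
\Phi_n(x)=\|\bm v(x)\|_2^2,\qquad w(x)=\frac{n}{\Phi_n(x)},\qquad \mathrm d\nu=w^{-1}\dd\mu ,
\]
where $\Phi_n>0$ is assumed, as in \cite{AHNX}. \emph{Christoffel sampling} draws $m\ge n$ independent points $\XX=(x_i)_{i\in[m]}$ from the probability measure $\nu$. The weighted design matrix $\bm A\in\R^{m\times n}$, written $\bm W^{1/2}\bm V$ in \cite{AHNX}, has rows $\sqrt{w(x_i)/m}\,\bm v(x_i)^\top$. Each row has squared length $n/m$. The error is measured on the event
\begin{equation}\label{eq:event}
\cA=\{\text{all $n$ singular values of $\bm A$ lie in }[0.9,1.1]\}.
\end{equation}

The deepest ingredient of \cite[Theorem~5.1]{AHNX} is that $\PP(\cA)>1-n^{-2}$ when $m\gtrsim n\log n$. It is quoted there from Cohen and Migliorati \cite{CM}. Following \cite{CDL}, they deduce it from the matrix Chernoff bound \cite{Tropp12}, whose proof uses Lieb's concavity theorem \cite{Lieb}. This remains the usual route; see the survey \cite{Adcock} or the recent work \cite{BNT}.

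Other routes to such concentration estimates are known. One uses symmetrization and the noncommutative Khintchine inequality \cite{Rudelson,Tropp16}. Another uses the Golden--Thompson inequality \cite{Golden,Thompson}; see \cite{AW,Oliveira}. Mackey et al.\ \cite{MJCFT} avoid these results by constructing an exchangeable pair, proving a mean value trace inequality, and solving a differential inequality for the trace moment generating function. All of these tools apply to matrices of arbitrary rank. Under Christoffel sampling, however, $\bm A^\top\bm A$ is a multiple of a sum of rank-one orthogonal projections, and this structure allows a direct scalar argument.

\subsection{Contributions}
We prove all assertions of \cite[Theorem~5.1]{AHNX} with two simplifications.
\begin{itemize}
\item We reduce stability to a scalar moment inequality. A product of matrices, tested against a unit vector $\bm u$, splits into scalar factors at each occurrence of $\bm u\bm u^\top$. This gives the rank-one case of the Golden--Thompson inequality in a few lines (Lemma~\ref{lem:rankone}), and that case controls both ends of the spectrum (Lemma~\ref{lem:stable}).
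\item We compare the computed coefficients directly with $\bm\alpha^*$ and treat both decoders through one identity (Theorem~\ref{thm:main}). The intermediate noiseless estimator of \cite{AHNX}, the accompanying orthogonal splitting of the data, and the allocation lemmas are not needed.
\end{itemize}
Several ingredients are due to others. The algorithm and the form of the bounds are from \cite{AHNX}. The iteration of the trace exponential in Lemma~\ref{lem:stable} is the method of Ahlswede and Winter \cite{AW}. The second-moment computation \eqref{eq:orth} is from \cite{CDL,CM}. Factoring at a rank-one projection is a standard device, and the moment inequality is Chebyshev's. Our contribution is the short proof assembled from them.

\subsection{Organization}
Section~\ref{sec:hls} recalls the method. Section~\ref{sec:stable} states the two stability lemmas, and Section~\ref{sec:error} states the theorem and compares it with the original. Appendices~\ref{app:stable} and~\ref{app:error} contain the complete proofs, which invoke none of the cited results.

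\subsection{Notation}
We write $[m]=\{1,\dots,m\}$ and use natural logarithms. The symbol $\|\cdot\|_2$ stands for the Euclidean or spectral norm, $\dagger$ for the pseudoinverse, $\cond$ for the spectral condition number, and $\preceq$ for the Loewner order. Expectations of nonnegative quantities may be infinite.

\section{Hybrid least squares}\label{sec:hls}
Given $\XX$ and a budget $L$, the method of \cite{AHNX} chooses a positive probability vector $\bm p\in\R^m$ and averages $p_iL$ independent evaluations at $x_i$. Multiplying the $i$th average by $\sqrt{w(x_i)/m}$ gives a data vector $\bm y$ with
\begin{equation}\label{eq:data}
\E[y_i\mid\XX]=\sqrt{\frac{w(x_i)}m}\,f(x_i),\qquad
\Cov[\bm y\mid\XX]\preceq\bm\Sigma(\bm p)\coloneqq\diag\left(\frac{w(x_i)\sigma^2(x_i)}{Lmp_i}\right)_{i\in[m]}.
\end{equation}
In \cite{AHNX} rounding is ignored, so the covariance equals $\bm\Sigma(\bm p)$. We use only \eqref{eq:data}, which also holds if $\lceil p_iL\rceil$ evaluations are taken at $x_i$, for a total of at most $L+m$. The output is $\widehat f=\sum_{j\in[n]}\widehat\alpha_jv_j$, where $\bm p$ and $\widehat{\bm\alpha}$ are chosen in one of two ways.

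\subsection{Non-reweighted least squares}
Let $s_i=w(x_i)\sigma(x_i)\sqrt{\Phi_n(x_i)}$. The design objective, the allocation $\bm p=\bm p_n^*$, and the decoder are
\begin{equation}\label{eq:non}
G(\bm p)=\frac1{Lm^2}\sum_{i\in[m]}\frac{s_i^2}{p_i},\qquad
p^*_{n,i}=\frac{s_i}{\sum_{j\in[m]}s_j},\qquad
\widehat{\bm\alpha}=\bm A^\dagger\bm y .
\end{equation}

\subsection{Reweighted least squares}
Fix $\delta\in(0,1/m]$. When $\bm A$ has full column rank, as it does on $\cA$, the objective
\[
H(\bm p)=\tr\left[(\bm A^\top\bm\Sigma(\bm p)^{-1}\bm A)^{-1}\right]
\]
is continuous on the compact set of probability vectors with all entries at least $\delta$. The allocation $\bm p=\bm q_n^*$ is a minimizer over this set, chosen measurably in $\XX$, and the decoder is
\begin{equation}\label{eq:rew}
\widehat{\bm\alpha}=(\bm\Gamma\bm A)^\dagger\bm\Gamma\bm y,\qquad \bm\Gamma=\bm\Sigma(\bm q_n^*)^{-1/2}.
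\end{equation}
Its error bound involves the ratio $J_n=\sup_\Omega(w\sigma^2)/\inf_\Omega(w\sigma^2)$.

\section{Stability of Christoffel sampling}\label{sec:stable}
The first lemma bounds the effect of a single sample point on a trace exponential.

\begin{lemma}\label{lem:rankone}
For every real symmetric matrix $\bm M$, every unit vector $\bm u$, and every $t\in\R$,
\begin{equation}\label{eq:rankone}
\tr e^{\bm M+t\bm u\bm u^\top}\le\tr e^{\bm M}+(e^t-1)\,\bm u^\top e^{\bm M}\bm u .
\end{equation}
\end{lemma}

The right-hand side equals $\tr(e^{\bm M}e^{t\bm u\bm u^\top})$, so \eqref{eq:rankone} is a special case of the Golden--Thompson inequality. Appendix~\ref{app:rankone} proves it by comparing two power series term by term. Applying it once per sample point gives the next estimate; see Appendix~\ref{app:tail}.

\begin{lemma}\label{lem:stable}
Under Christoffel sampling, for every $\eta\in(0,1]$,
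\[
\PP\left(\|\bm A^\top\bm A-\bm I\|_2>\eta\right)\le 2n\exp\left(-\frac{\eta^2m}{4n}\right).
\]
\end{lemma}

\begin{remark}
The exponential moment bound behind Lemma~\ref{lem:stable}, namely the first inequality in \eqref{eq:mgf}, is sharp. If $V_n$ is spanned by the indicators of a partition of $\Omega$ into $n$ cells of equal measure, then the eigenvalues of $(m/n)\bm A^\top\bm A$ are the numbers of points in the cells. Each is binomial with parameters $m$ and $1/n$, so equality holds for every $t$.
\end{remark}

\section{Error bounds}\label{sec:error}
We can now state \cite[Theorem~5.1]{AHNX} with explicit constants, which we have not optimized.

\begin{theorem}[Error of hybrid least squares with known $\sigma$]\label{thm:main}
If $m\ge450\,n\log n$, then $\PP(\cA)>1-n^{-2}$, and the following hold.
\begin{enumerate}
\item The non-reweighted method \eqref{eq:non} satisfies
\begin{equation}\label{eq:main1}
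\E\left[\|\widehat f-f\|_{L^2_\mu}^2\,\middle|\,\cA\right]\le\left(1+\frac{3n}m\right)\OPT+3\,\E[G(\bm p_n^*)],
\end{equation}
where
\begin{equation}\label{eq:EG}
\E[G(\bm p_n^*)]=\frac nL\left[\frac1m\|\sigma\|_{L^2_\mu}^2+\left(1-\frac1m\right)\left\|\sigma\sqrt{\Phi_n/n}\right\|_{L^1_\mu}^2\right].
\end{equation}
\item The reweighted method \eqref{eq:rew} satisfies
\begin{equation}\label{eq:main2}
\E\left[\|\widehat f-f\|_{L^2_\mu}^2\,\middle|\,\cA\right]\le\left(1+\frac{2J_n}\delta\right)\OPT+\frac43\,\E[H(\bm q_n^*)\mathbf 1_{\cA}].
\end{equation}
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} gives the proof. We comment on how the statement and the argument relate to the original ones.

\paragraph{Comparison of the bounds.}
Since $n/m\le1\le J_n/\delta$, the right-hand sides of \eqref{eq:main1} and \eqref{eq:main2} are at most absolute multiples of
\[
\OPT+\E[G(\bm p_n^*)]\qquad\text{and}\qquad \frac{J_n}{\delta}\,\OPT+\E[H(\bm q_n^*)],
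\]
which are the bounds stated in \cite{AHNX}. The finer factor $1+O(n/m)$ that appears within the proof there is retained in \eqref{eq:main1}. The indicator in \eqref{eq:main2} removes the need to define $H$ when $\bm A$ is rank deficient, which can happen with positive probability.

\paragraph{Comparison of the proofs.}
The proof in \cite{AHNX} passes through the noiseless estimator $\bar{\bm\alpha}=\bm A^\dagger\E[\bm y\mid\XX]$. It takes both $\PP(\cA)$ and the error of $\bar{\bm\alpha}$ from \cite{CM}, estimates $\widehat{\bm\alpha}-\bar{\bm\alpha}$ in a separate allocation lemma for each decoder, and then recombines the errors. Here each decoder is a matrix $\bm B$ with $\bm B\bm A=\bm I$, so that $\widehat{\bm\alpha}-\bm\alpha^*=\bm B(\bm y-\bm A\bm\alpha^*)$. It then suffices to know the mean and covariance of $\bm y-\bm A\bm\alpha^*$.

\section{Conclusion}
The main theorem on hybrid least squares, including its probability estimate, follows from the spectral theorem, Chebyshev's moment inequality, Markov's inequality, and second-moment computations. The stability argument uses that Christoffel sampling gives all rows of the design matrix the same length. We have treated the case of known variance, which is the setting of that theorem; pilot variance estimation and random subspaces are studied separately in \cite{AHNX}.

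\appendix
\section{Stability of Christoffel sampling}\label{app:stable}

\subsection{Proof of Lemma~\ref{lem:rankone}}\label{app:rankone}
Let $\bm P=\bm u\bm u^\top$. We first show that, for every symmetric $\bm M$,
\begin{equation}\label{eq:key}
\bm u^\top e^{\bm M+s\bm P}\bm u\le e^s\,\bm u^\top e^{\bm M}\bm u,\qquad s\ge0 .
\end{equation}
Adding $c\bm I$ to $\bm M$ multiplies both sides by $e^c$, so we may assume $\bm M\succeq0$. By the spectral theorem, there is a finitely supported random variable $Z\ge0$ with $\bm u^\top\bm M^k\bm u=\E[Z^k]$ for all integers $k\ge0$. If $Z'$ is an independent copy of $Z$, then $(Z^a-Z'^a)(Z^b-Z'^b)\ge0$ for $a,b\ge0$, and taking expectations gives $\E[Z^a]\,\E[Z^b]\le\E[Z^{a+b}]$. Hence, for all integers $k_0,\dots,k_j\ge0$,
\[
\bm u^\top\bm M^{k_0}\bm P\bm M^{k_1}\cdots\bm P\bm M^{k_j}\bm u=\prod_{l=0}^j\E[Z^{k_l}]\le\bm u^\top\bm M^{k_0+\dots+k_j}\bm u .
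\]
Thus replacing $\bm P$ by $\bm I$ does not decrease any term in the expansion of $\bm u^\top(\bm M+s\bm P)^k\bm u$. Dividing by $k!$ and summing over $k$ proves \eqref{eq:key}.

Now let $g(t)=\tr e^{\bm M+t\bm P}$. Termwise differentiation and cyclicity of the trace give $g'(t)=\bm u^\top e^{\bm M+t\bm P}\bm u$. By \eqref{eq:key} with $\bm M+t\bm P$ in place of $\bm M$, the function $e^{-t}g'(t)$ is nonincreasing. So $g'(t)-e^tg'(0)$ is nonnegative for $t\le0$ and nonpositive for $t\ge0$. It follows that $g(t)-e^tg'(0)\le g(0)-g'(0)$ for all $t$, which is \eqref{eq:rankone}. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}\label{app:tail}
The vectors $\bm u_i=\bm v(x_i)/\sqrt{\Phi_n(x_i)}$ are independent unit vectors with
\[
\E[\bm u_i\bm u_i^\top]=\frac1n\int_\Omega\bm v\bm v^\top\dd\mu=\frac1n\bm I .
\]
Put $\bm S_k=\sum_{i\le k}\bm u_i\bm u_i^\top$ and $\kappa=m/n$, so that $\bm S_0=0$ and $\bm S_m=\kappa\bm A^\top\bm A$. Apply Lemma~\ref{lem:rankone} with $\bm M=t\bm S_{k-1}$ and $\bm u=\bm u_k$, and average over $\bm u_k$ first:
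\[
\E[\tr e^{t\bm S_k}]\le\left(1+\frac{e^t-1}n\right)\E[\tr e^{t\bm S_{k-1}}].
\]
Iterating, and using $e^t-1\le t+t^2$ for $|t|\le1$, we obtain
\begin{equation}\label{eq:mgf}
\E[\tr e^{t\bm S_m}]\le n\left(1+\frac{e^t-1}n\right)^m\le ne^{\kappa(t+t^2)},\qquad|t|\le1 .
\end{equation}
Therefore $\bm D=\bm S_m-\kappa\bm I$ satisfies $\E[\tr e^{\eta\bm D/2}+\tr e^{-\eta\bm D/2}]\le2ne^{\kappa\eta^2/4}$. If $\|\bm A^\top\bm A-\bm I\|_2>\eta$, then $\bm D$ has an eigenvalue of modulus greater than $\kappa\eta$, and the sum of the two traces exceeds $e^{\kappa\eta^2/2}$. By Markov's inequality, this has probability at most $2ne^{-\kappa\eta^2/4}$. \qed

\section{Error bounds}\label{app:error}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
If $n=1$, then $\bm A^\top\bm A=1$ and $\PP(\cA)=1$. If $n\ge2$, apply Lemma~\ref{lem:stable} with $\eta=0.19$. Since $[1-\eta,1+\eta]\subset[0.9^2,1.1^2]$ and $450\eta^2/4>4$, we get $\PP(\cA^c)<2n^{-3}\le n^{-2}$. In both cases $\PP(\cA)\ge3/4$, so
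\begin{equation}\label{eq:cond}
\E[Y\mid\cA]\le\tfrac43\,\E[Y\mathbf 1_\cA]\qquad\text{for every }Y\ge0 .
\end{equation}

On $\cA$, each decoder has the form $\widehat{\bm\alpha}=\bm B\bm y$, where $\bm B$ depends only on $\XX$ and $\bm B\bm A=\bm I$. With $\bm\xi=\bm y-\bm A\bm\alpha^*$, the orthogonality $f-f^*\perp V_n$ gives
\begin{equation}\label{eq:pyth}
\|\widehat f-f\|_{L^2_\mu}^2=\OPT+\|\bm B\bm\xi\|_2^2 .
\end{equation}
By \eqref{eq:data}, the vector $\bm r=\E[\bm\xi\mid\XX]$ has entries $r_i=\sqrt{w(x_i)/m}\,(f-f^*)(x_i)$. Since $w\dd\nu=\mathrm d\mu$, we have $\E\|\bm r\|_2^2=\OPT$. For any matrix $\bm C$ depending only on $\XX$, the bias--variance decomposition and \eqref{eq:data} give
\begin{equation}\label{eq:bv}
\E\left[\|\bm C\bm\xi\|_2^2\mid\XX\right]\le\|\bm C\bm r\|_2^2+\tr\left(\bm C\bm\Sigma(\bm p)\bm C^\top\right).
\end{equation}

\paragraph{The non-reweighted case.}
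On $\cA$ we have $\bm B=(\bm A^\top\bm A)^{-1}\bm A^\top$, so $\|\bm B\bm\xi\|_2^2\le0.9^{-4}\|\bm A^\top\bm\xi\|_2^2$. Take $\bm C=\bm A^\top$ in \eqref{eq:bv}. The rows $\bm a_i^\top$ of $\bm A$ have squared length $n/m=w(x_i)\Phi_n(x_i)/m$, so the trace term is $(n/m)\tr\bm\Sigma(\bm p_n^*)=G(\bm p_n^*)$. The vectors $r_i\bm a_i$ are independent, with mean $m^{-1}\int_\Omega(f-f^*)\bm v\dd\mu=0$. Hence
\begin{equation}\label{eq:orth}
\E\|\bm A^\top\bm r\|_2^2=\sum_{i\in[m]}\E\|r_i\bm a_i\|_2^2=\frac nm\,\OPT .
\end{equation}
Since $\frac43\cdot0.9^{-4}<3$, the bound \eqref{eq:main1} follows from \eqref{eq:cond} and \eqref{eq:pyth}.

For \eqref{eq:EG}, note that $G(\bm p_n^*)=L^{-1}\big(m^{-1}\sum_is_i\big)^2$. The $s_i$ are i.i.d., with $\E[s_i^2]=n\|\sigma\|_{L^2_\mu}^2$ and $\E[s_i]=\|\sigma\sqrt{\Phi_n}\|_{L^1_\mu}$. Expanding the square gives the formula.

\paragraph{The reweighted case.}
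On $\cA$, take $\bm C=\bm B=(\bm\Gamma\bm A)^\dagger\bm\Gamma$ in \eqref{eq:bv}. Since $\bm\Gamma\bm\Sigma(\bm q_n^*)\bm\Gamma=\bm I$, the trace term is $\tr[(\bm A^\top\bm\Gamma^2\bm A)^{-1}]=H(\bm q_n^*)$. The smallest singular value of $\bm\Gamma\bm A$ is at least $0.9$ times that of $\bm\Gamma$, and the entries of $\bm q_n^*$ lie in $[\delta,1]$. Hence
\[
\|\bm B\bm r\|_2^2\le\frac{\cond(\bm\Sigma(\bm q_n^*))}{0.9^2}\,\|\bm r\|_2^2\le\frac{J_n}{0.9^2\,\delta}\,\|\bm r\|_2^2 .
\]
Since $\E\|\bm r\|_2^2=\OPT$ and $\frac43\cdot0.9^{-2}<2$, the bound \eqref{eq:main2} follows from \eqref{eq:cond} and \eqref{eq:pyth}. \qed

\end{document}
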